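# Too little, then too much: sharp thresholds for graph smoothing in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mean aggregation on latent space graphs with a Gaussian kernel. Keriven proved that, in this model, finite smoothing improves learning before oversmoothing occurs. His argument needs a number of nodes exponential in the latent dimension $d$, which he attributes to the proof technique. We show that this requirement is real and determine it exactly. There is an explicit critical size, equal to $(2\sqrt e)^{d/2}\approx1.816^d$ for identity covariance. Above it, the risk follows its infinite-graph value at every depth. Below it, *no depth helps*: nodes keep their features for a long time, then lose them without ever being denoised. We also describe the critical window. Finally, for two Gaussians centered at $\pm\mu$ and subexponentially many nodes $n$, we prove that beneficial smoothing appears exactly at $\|\mu\|^2=(\sqrt2-\sqrt3/2)\sqrt{d\log n}$, and only at exponential depth.

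## 1 Introduction

Most Graph Neural Networks (GNNs) repeatedly average node features over neighborhoods. After many rounds the features become uninformative, which is known as *oversmoothing* [2, 3]. Keriven [1] gave a regression model and a classification model in which a finite number of rounds provably helps before this happens. In both, the features are a projection of latent variables in $\mathbb R^d$, and the edge weights are a Gaussian kernel plus a constant $\epsilon$.

These guarantees are demanding in the dimension. They need $\epsilon\lesssim e^{-d}$ and $n\gtrsim e^d$ nodes, and for classification a separation $\|\mu\|\gtrsim\sqrt d$. The first two conditions are described in [1, Sec. 4.1] as an apparent artifact of the proof. One may indeed hope to remove them. On a small graph the edges are weak and a single round does little, but many rounds might compensate.

We show that they do not, and give sharp forms of all three conditions.

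- **Size.** The parameters $n$ and $\epsilon$ enter through $N=n/(1+n\epsilon)$. There is an explicit threshold $n_\star$ for $N$, below which the risk is asymptotically nondecreasing over *all* depths. Above it, the formula extrapolated without proof in [1, Sec. 4.2] holds, and a constant separation suffices for classification.
- **Separation.** When $\log n=o(d)$, smoothing helps if $\|\mu\|^2/\sqrt{d\log n}$ has a limit above $\sqrt2-\sqrt3/2$, and is useless if the limit is below. In particular, adding nodes can destroy the benefit of smoothing.

The obstruction is that almost all nodes send their edge weight to a vanishing fraction of *hubs*.

**Related Work.** The effect of depth has mostly been analyzed in contextual stochastic block models [4, 5, 6, 7], where the present obstruction does not arise. On geometric graphs, Laha, Liu and Austern [8] prove a lower bound for finite-depth aggregation when added Erdős–Rényi edges dominate. Our lower bounds hold on noiseless graphs, and the depth may depend arbitrarily on the data.

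It is known that the diagonal can dominate a high-dimensional kernel matrix, and removing it has been proposed as a remedy [9, 10]. A single kernel sum over exponentially many points has been analyzed as a random energy model [11, 12]. Our value of $n_\star$ comes from balancing one self-interaction against such a sum, as Lucibello and Mézard do for associative memories [13]. These works do not control the powers of the random walk matrix, which is the main difficulty here.

The tendency of central points to be hubs was studied in [14], and our picture of frozen nodes is reminiscent of trap models [15]. The scale $\sqrt{d\log n}$ is known to suffice for single linkage, up to a constant [16]. The optimal clustering threshold is much lower [17].

**Outline.** Sec. 2 recalls the model. Sec. 3 treats the critical size and Sec. 4 the critical separation. Complete proofs are in the Appendix.

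## 2 Preliminaries

**Notations.** Limits are taken as $d\to\infty$, with $n\to\infty$ at an arbitrary rate and $\epsilon=\epsilon(d)\ge0$ arbitrary. We write w.h.p. for "with probability tending to one", and $\Phi$ for the standard normal distribution function. *Most nodes* means all but $o_P(n)$ nodes. The exceptional set may depend on the depth $k$, but **all $o_P$ bounds are uniform in $k$**. Constants $c,C>0$ do not depend on $d,n,\epsilon,k$.

**Random graph model.** We use the models of [1]. The pairs $(x_i,y_i)$ are iid. The features are $z_i=M^\top x_i\in\mathbb R^p$, with $M^\top M=I$ and $p$ fixed. The adjacency matrix $A$ has entries, diagonal included,
$$a_{ij}=\epsilon+W(x_i,x_j),\qquad W(x,\tilde x)=e^{-\|x-\tilde x\|^2/2}.$$

- *Regression:* $x\sim\mathcal N(0,\Sigma)$ and $y=x^\top\beta^\star$. The spectrum of $\Sigma$ lies in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$, and $\|\beta^\star\|$ is bounded.
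- *Classification:* $y$ is uniform on $\{\pm1\}$ and $x\sim\mathcal N(y\mu,I)$ given $y$. The vector $\nu=M^\top\mu\ne0$ is fixed. Here we set $\Sigma=I$.

**Graph smoothing with mean aggregation.** Let $w_{ij}=W(x_i,x_j)$ for $i\ne j$, and $w_{ii}=0$. Put
$$r_i=\sum_jw_{ij},\qquad \pi_{ij}=w_{ij}/r_i,\qquad\kappa=1+n\epsilon .$$
The degrees are $D_i=\kappa+r_i$. With $L=D^{-1}A$, the smoothed features are $Z^{(k)}=L^kZ$.

The infinite-graph analogue of $L$ is the Markov operator
$$Tf(x)=\frac{\mathbb E_{\tilde x}[W(x,\tilde x)f(\tilde x)]}{q(x)},\qquad q(x)=\mathbb E_{\tilde x}W(x,\tilde x),$$
where $\tilde x$ has the latent distribution. We regard $z$ as the function $x\mapsto M^\top x$.

**Learning.** The training and test sets are fixed, with sizes $n_{\rm tr},n_{\rm te}\ge cn$. For fixed $\lambda>0$,
$$\hat\beta^{(k)}=\Big(\tfrac{Z_{\rm tr}^{(k)\top}Z^{(k)}_{\rm tr}}{n_{\rm tr}}+\lambda I\Big)^{-1}\tfrac{Z^{(k)\top}_{\rm tr}Y_{\rm tr}}{n_{\rm tr}},\qquad\mathcal R^{(k)}=\tfrac1{n_{\rm te}}\|Y_{\rm te}-Z^{(k)}_{\rm te}\hat\beta^{(k)}\|^2 .$$
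Features with second moment $G$ and label correlation $v$ have population risk
$$R(G,v)=\mathbb Ey^2-2v^\top\beta+\beta^\top G\beta,\qquad\beta=(G+\lambda I)^{-1}v.$$
We set $G_k=\mathbb E[T^kz\,(T^kz)^\top]$, $v_k=\mathbb E[y\,T^kz]$ and $\bar R_k=R(G_k,v_k)$.

We say that smoothing is **useless** if
$$\sup_{0\le k\le k'}\big(\mathcal R^{(k)}-\mathcal R^{(k')}\big)\to0\quad\text{in probability}.$$
In that case, even a depth chosen with the test labels gains only $o_P(1)$ over $\mathcal R^{(0)}$.

## 3 Finite smoothing: the critical size

In this section we consider regression, or classification with $\|\mu\|$ fixed. Let $B=\Sigma(I+\Sigma)^{-1}$, $N=n/\kappa$, and
$$n_\star=\det(I+\Sigma)^{1/2}\,e^{\operatorname{tr}(B)/2},\qquad\zeta=\frac{\log(N/n_\star)}{\sqrt{\operatorname{tr}(B^2)/2}}.$$
The denominator of $\zeta$ has order $\sqrt d$, while $\log n_\star$ has order $d$.

**Theorem 1 (Critical size).**

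1. *If $\zeta\to-\infty$, smoothing is useless.*
2. *If $\zeta\to+\infty$, then $\sup_k|\mathcal R^{(k)}-\bar R_k|\to0$ in probability.*

*In regression, $\bar R_k$ is the quantity $R_{\rm reg.}(B^{2k}\Sigma)$ of [1]. In classification, $\bar R_k$ does not depend on $d$, and $\bar R_1<\bar R_0$ once $\|\mu\|$ exceeds a constant depending only on $\nu$ and $\lambda$.*

Since $N\le\min(n,1/\epsilon)$, a non-vanishing gain requires both $n$ and $1/\epsilon$ to be at least $n_\star e^{-O(\sqrt d)}$.

### 3.1 Sketch of proof

Define
$$\rho(x)=(n-1)q(x)/\kappa,\qquad\chi(x)=\mathbf 1\{\rho(x)>1\},\qquad\chi_i=\chi(x_i).$$
Call node $i$ *fast* if $\chi_i=1$, and *slow* otherwise. Theorem 1 follows from a description of the features that holds for every $n$ and $\epsilon$, including in the critical window.

**Theorem 2 (Features and risk at every depth).** *Uniformly in $k\ge1$,*
$$\frac1n\sum_i\Big\|z_i^{(k)}-\chi_i\,T^kz(x_i)-\kappa^{-k}\mathbf 1\{kr_i\le\kappa\}\,z_i\Big\|^2=o_P(1).\tag{1}$$
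*Let $\theta=\Phi(\zeta)$, and let $\alpha_k$ be the fraction of nodes with $kr_i\le\kappa$. Then $\alpha_1=1-\theta+o_P(1)$ and*
$$\mathcal R^{(k)}=R\big(\theta G_k+\kappa^{-2k}\alpha_kG_0,\ \theta v_k+\kappa^{-k}\alpha_kv_0\big)+o_P(1).\tag{2}$$

We split each coordinate of $z$ as $\chi z+(1-\chi)z$ and treat the two parts separately. Identify a function with the vector of its values at the nodes, and let $\langle f,g\rangle_n=\frac1n\sum_if_ig_i$.

**Lemma 1 (Fast part).** $\|L^k(\chi z)-\chi T^kz\|_n=o_P(1)$.

We bound the error of one step in the degree-weighted norm, where $L$ is a contraction. These errors are summable over the steps. The key point is that $\log\rho$ fluctuates on the scale $\sqrt d$, so little weight crosses between fast and slow nodes.

**Lemma 2 (Slow part).** *For $k\ge1$,* $\|L^k((1-\chi)z)-\kappa^{-k}\mathbf 1\{kr_\cdot\le\kappa\}z\|_n=o_P(1)$.

This is the source of the lower bound. At any depth, most nodes have $kr_i\ll\kappa$ or $kr_i\gg\kappa$. A node of the first kind has not yet felt its edges. A node of the second kind agrees with its neighbors, which lie among $o(n)$ hubs. The values at such nodes are therefore close to a space of dimension $o(n)$. We construct this space from latent coordinates that are independent of all features and labels.

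### 3.2 Intuition and example

Take $\epsilon=0$ and $\zeta\to-\infty$. By (1), a typical node keeps its raw feature until depth about $1/r_i$, and has feature about zero afterwards. **Too little smoothing is followed directly by too much.**

Consider the example of [1, Sec. 4.2], with eigenvalues $2$ and $1/2$. For small $\lambda$, one step lowers the population risk from about $\mathbb Ey^2/5$ to about $\mathbb Ey^2/17$. Now append $d-2$ standard Gaussian latent coordinates that affect neither features nor labels. The values $\bar R_k$ do not change, and the gain is attained with $1.82^d$ nodes. With $1.81^d$ nodes, no depth gains anything in the limit.

The information is nevertheless present. The weights determine the $x_i$ up to a rigid motion, so in regression $d+1$ labels determine all the others.

**Discussion.** One may suspect that deleting the self-loops restores the gain on small graphs. Instead, oversmoothing becomes immediate.

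**Proposition 1 (No self-loops).** *Set $\epsilon=0$ and $a_{ii}=0$. If $\log n=o(d/\log^2d)$, then $\inf_{k\ge1}\mathcal R^{(k)}\ge\mathbb Ey^2-o_P(1)$.*

## 4 Finite smoothing: the critical separation

We now let $\|\mu\|$ grow in the classification model, self-loops included. Since $\nu$ is fixed, the graph becomes more informative while the features do not.

**Theorem 3 (Critical separation).** *Suppose that $\log n=o(d)$ and $\|\mu\|^2/\sqrt{d\log n}\to\gamma\in[0,\infty]$. Let $\gamma_\star=\sqrt2-\sqrt3/2$.*

1. *If $\gamma<\gamma_\star$, smoothing is useless, for any $\epsilon\ge0$.*
2. *If $\gamma>\gamma_\star$ and $\epsilon\le e^{-2d}$, there is a deterministic depth $k^\star=e^{d+o(d)}$ such that, in probability,*
$$\frac1n\sum_i\|z_i^{(k^\star)}-y_i\nu\|^2\to0,\qquad\mathcal R^{(k^\star)}\to\Big(\frac\lambda{\lambda+\|\nu\|^2}\Big)^2<\bar R_0 .$$
3. *For any $\gamma$, any $\epsilon$ and any fixed $\delta\in(0,1)$, smoothing restricted to depths $k\le e^{(1-\delta)d}$ is useless.*

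For instance, take $\|\mu\|^2=d^{3/4}$ and $\epsilon=0$. Smoothing removes all the feature noise when $n=e^{d^{0.4}}$, and is useless when $n=e^{d^{0.6}}$.

### 4.1 Sketch of proof and intuition

Write an edge weight as $\exp(-d+\frac s2\sqrt{d\log n})$, and call $s$ its *score*. Edges start to act in decreasing order of score as $k$ grows. The best edge of a typical node has score $\sqrt{12}$ and leads to a hub. The hubs of each class are connected by better edges than this. The best edge between the classes joins two hubs and has score $\sqrt{32}-4\gamma$.

If $\sqrt{32}-4\gamma>\sqrt{12}$, **the hubs of the two classes merge before typical nodes start to move**. Under the opposite inequality, each class collapses to its mean first. Equality gives $\gamma_\star$.

## 5 Conclusion and outlooks

The exponential graph size in [1] is necessary for regression and for classification at fixed separation, and depth cannot replace it. On subexponential graphs, a separation $\|\mu\|$ of order $(d\log n)^{1/4}$ restores the gain, at the price of exponential depth.

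Our results concern non-vanishing gains, with fixed bandwidth, ridge parameter and number of features. They do not cover a bandwidth that grows with $d$. The exact critical size without self-loops remains open, as does the effect of normalizations that penalize hubs.

# Appendix

App. A proves the results of Sec. 3, and App. B those of Sec. 4. Both use two lemmas on Gaussian samples, proved independently in App. C.

Let $\langle f,g\rangle_D=\frac1{n\kappa}\sum_iD_if_ig_i$, so that $\|f\|_n\le\|f\|_D$. The matrix $L$ is stochastic and self-adjoint for this product. Its spectrum lies in $[0,1]$, because $A$ is positive semi-definite. With $\bar h=\frac1n\sum_ih_i$,
$$D_i(Lh)_i=h_i+(\kappa-1)\bar h+\sum_jw_{ij}h_j.\tag{3}$$

## A The critical size

### A.1 The population operator

In regression, completing the square gives
$$q(x)=\det(I+\Sigma)^{-1/2}e^{-\frac12x^\top(I+\Sigma)^{-1}x},\qquad T(x,\cdot)=\mathcal N(Bx,B).$$
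In classification, $q$ and $T$ factorize. On $\mu^\perp$ they are given by these formulas with $\Sigma=I$. The coordinate $t$ along $\mu$ contributes $O_P(1)$ to $\log q$. Under $T$, it moves to $(t\pm\|\mu\|)/2+\mathcal N(0,1/2)$, with probabilities proportional to $e^{\pm\|\mu\|t/2}$.

By the central limit theorem, $\log(n_\star q(x))/\sqrt{\operatorname{tr}(B^2)/2}$ is asymptotically standard normal. Hence $\mathbb E\chi=\theta+o(1)$, and
$$|\log\rho(x)|\to\infty\ \text{ in probability},\qquad\delta_0^2:=\mathbb E\min(\rho,1/\rho)\to0.\tag{4}$$
Given $x_i$, the variable $r_i/\kappa$ has mean $\rho(x_i)$ and variance at most $\rho(x_i)$. So (4) implies
$$\chi_i=\mathbf 1\{r_i>\kappa\}\ \text{ for most nodes},\qquad\frac1{n\kappa}\sum_i(1-\chi_i)r_i=o_P(1).\tag{5}$$

Let $X_0$ have the latent law, let $X_1\sim T(X_0,\cdot)$, and put $|f|_*^4=\mathbb Ef(X_0)^4+\mathbb Ef(X_1)^4$. For each coordinate of $z$,
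$$|T^kz|_*\le Ce^{-ck}.\tag{6}$$
In regression this follows from $T^kz=M^\top B^kx$, and likewise on $\mu^\perp$ in classification.

Along $\mu$ we use Harris' theorem [18]. It states that if $V\ge0$ satisfies $TV\le aV+C$ with $a<1$, and the laws $T(t,\cdot)$ dominate a common nonzero measure on each sublevel set of $V$, then there is a unique invariant law $\varpi$, and $|T^kf-\varpi f|\le Ce^{-ck}(1+V)$ whenever $|f|\le1+V$. Our one-dimensional chain does not depend on $d$ and satisfies these conditions with $V=|t|$. By symmetry $\varpi$ is centered, which gives (6).

### A.2 Proof of Lemma 1

Let $f$ be odd. By (3), $D_i[L(\chi f)-\chi Tf]_i$ is the sum of four terms:
$$e^1_i=\chi_i(f_i-\kappa Tf(x_i)),\qquad e^2_i=(\kappa-1)\overline{\chi f},$$
$$e_i^3=\sum_jw_{ij}(\chi_j-\chi_i)f_j,\qquad e^4_i=\chi_i\sum_jw_{ij}(f_j-Tf(x_i)).$$
We bound $E_a=\mathbb E\|D^{-1}e^a\|_D^2=\mathbb E[(e_1^a)^2/(\kappa D_1)]$ for each $a$.

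Given $x_1$, the variable $r_1$ is a sum of independent $[0,1]$ variables, with mean $\bar r=\kappa\rho(x_1)$. Chernoff's bound gives
$$\mathbb E[D_1^{-2}\mid x_1]\le4\bar r^{-2}+e^{-\bar r/8}\le C\bar r^{-2}.\tag{7}$$

*First term.* By (7) and Cauchy–Schwarz, $E_1\le C\,\mathbb E[\chi\rho^{-1}(f^2+(Tf)^2)]\le C\delta_0|f|_*^2$.

*Second term.* The function $\chi f$ is odd, hence centered. Thus $E_2\le|f|_*^2/n$.

*Third term.* We have $(e_i^3)^2\le r_i\sum_jw_{ij}[(1-\chi_i)+(1-\chi_j)]f_j^2$. By the symmetry of $w$,
$$E_3\le\mathbb E[(1-\chi)\rho\,(T(f^2)+f^2)]\le2\delta_0|f|_*^2 .$$

*Fourth term.* Given $x_1$, the summands of $e_1^4$ are iid and centered. Put $\tilde f=f(X_1)-Tf(X_0)$ and $\tilde W=W(X_0,X_1)$, and let $\mathbb E_1$ denote expectation given $X_0=x_1$. Then
$$\mathbb E[(e_1^4)^4\mid x_1]\le\chi_1\big(\bar r\,\mathbb E_1\tilde f^4+3\bar r^2(\mathbb E_1\tilde W\tilde f^2)^2\big).$$
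Cauchy–Schwarz and (7) give
$$E_4\le C\,\mathbb E\big[\chi\rho^{-1/2}(\mathbb E_1\tilde f^4)^{1/2}\big]+C\,\mathbb E[\tilde W\tilde f^2]\le C\big(\delta_0+(\mathbb E\tilde W^2)^{1/2}\big)|f|_*^2 .$$
Here $\mathbb E\tilde W^2\to0$, since $X_1$ contains independent Gaussian noise with covariance $B\succeq cI$.

Altogether, $\mathbb E\|L(\chi f)-\chi Tf\|_D\le o(1)|f|_*$ uniformly over odd $f$. The operator $T$ preserves oddness and $L$ is a contraction. Telescoping and using (6),
$$\mathbb E\sup_k\|L^k(\chi z)-\chi T^kz\|_D\le\sum_{l\ge0}\mathbb E\|L(\chi T^lz)-\chi T^{l+1}z\|_D\to0.\qquad\blacksquare$$

### A.3 Proof of Lemma 2

**A reference graph.** Let $U$ be the span of the columns of $\Sigma M$ and of $\Sigma\beta^\star$ in regression. In classification, let it be the span of the columns of $M$ and of $\mu$. Write $x_i=u_i+x'_i$, with $u_i\in U$ and $x_i'\in U^\perp$.

The vector $x'_i$ is a centered Gaussian in dimension $d-O(1)$, with covariance spectrum in $[\sigma_-,\sigma_+]$. It is independent of $(y_i,z_i)$. In regression, this holds because the cross-covariances vanish. Let $\mathcal F=\sigma(x_1',\dots,x_n')$, and define $w',r',\pi'$ from the $x'_i$. Then
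$$w_{ij}=w'_{ij}\,e^{-\|u_i-u_j\|^2/2}\le w'_{ij}.$$

The sets $S_k=\{i:kr_i'\le\kappa\}$ are nested and $\mathcal F$-measurable. For centered $\phi_i=\phi(y_i,z_i)$ and $\mathcal F$-measurable coefficients $b_i$, Doob's inequality gives
$$\mathbb E\Big[\sup_k\Big|\sum_{i\in S_k}b_i\phi_i\Big|\ \Big|\ \mathcal F\Big]\le2\Big(\mathbb E\phi^2\sum_ib_i^2\Big)^{1/2}.\tag{8}$$
The same holds with $S_1\setminus S_k$ in place of $S_k$.

We will verify that
$$\log(r_1'/r_1)=o_P(\sqrt d).\tag{H1}$$
Assuming this, choose a deterministic $K\to\infty$ with $K=o(\sqrt d)$ and $\log(r_1'/r_1)\le K$ w.h.p. Lemma 6, applied with $2K$, shows that
$$\text{most nodes satisfy}\quad kr'_i\le\kappa e^{-K}\quad\text{or}\quad kr_i\ge\kappa e^K.\tag{9}$$
In particular, $S_k$ and $\{i:kr_i\le\kappa\}$ agree on most nodes.

Define a class of smooth vectors by
$$\mathcal H_k=\{h:\|h\|_\infty\le1,\ \mathcal E(h)\le1/k\},\qquad\mathcal E(h)=\frac1{n\kappa}\sum_{i<j}w_{ij}(h_i-h_j)^2 .$$
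The second property we will verify is that, for every fixed odd function $\psi$ of $z$ with $|\psi|\le1$,
$$\sup_{h\in\mathcal H_k}|\langle\psi\mathbf 1_{S_1\setminus S_k},h\rangle_n|=o_P(1).\tag{H2}$$

**Lemma 3.** *Assume (5) and (H1). If (H2) holds uniformly on a set of depths, so does the conclusion of Lemma 2.*

*Proof.* For any $f$, we have $\sup_k\|L^k((1-\chi)f)\|_n^2\le\|(1-\chi)f\|_D^2$. The right side has expectation $\mathbb E[(1-\chi)(1+\rho)f^2]\le2\mathbb Ef^2$. By clipping and rescaling, it therefore suffices to treat $g=(1-\chi)\psi$, with $\psi$ as in (H2).

By (5) and (9), $g=\psi\mathbf 1_{S_1}$ on most nodes, and $\|g\|_D^2\le2$ w.h.p. On the latter event, for $t\ge k$,
$$\mathcal E(L^tg)\le\langle L^tg,(I-L)L^tg\rangle_D\le2\max_{0\le a\le1}a^{2t}(1-a)\le1/k.$$
Thus $L^tg\in\mathcal H_k$.

If $\|h\|_\infty\le1$, then by (3) the value $(Lh)_i$ is within $2r_i/\kappa$ of $\kappa^{-1}h_i+(1-\kappa^{-1})\bar h$. By induction, there are numbers $c_t\in[-1,1]$, the same for all nodes, such that
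$$|(L^tg)_i-\kappa^{-t}g_i-c_t|\le2tr_i/\kappa .$$
For $t\le2k$, (9) bounds the right side by $4e^{-K}$ on $S_k$, apart from $o_P(n)$ nodes. Also $\langle\psi\mathbf 1_{S_k},1\rangle_n=o_P(1)$ by (8). Hence
$$\langle\psi\mathbf 1_{S_k},L^tg\rangle_n=\kappa^{-t}\|\psi\mathbf 1_{S_k}\|_n^2+o_P(1),\qquad t\in\{k,2k\}.\tag{10}$$
Using self-adjointness, then (5), then (H2) and (10),
$$\|L^kg\|_n^2\le\langle g,L^{2k}g\rangle_D=\langle\psi\mathbf 1_{S_1},L^{2k}g\rangle_n+o_P(1)=\kappa^{-2k}\|\psi\mathbf 1_{S_k}\|_n^2+o_P(1).$$
Expanding the square and using (10) with $t=k$ gives $\|L^kg-\kappa^{-k}\psi\mathbf 1_{S_k}\|_n^2=o_P(1)$. $\blacksquare$

**Verification of (H1).** Draw an index $J$ with probabilities $\pi'_{1j}$, using independent randomness. We can write $u_i=\Gamma x_i'+u_i^0$, where $u_i^0$ is independent of $\mathcal F$ and has bounded second moment. In classification $\Gamma=0$. In regression, $\Gamma$ has rank at most $p+1$ and norm at most $\sigma_+/\sigma_-$. Lemma 5(a) then yields
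$$\mathbb E\|u_1-u_J\|^2\le C.\tag{11}$$
By Jensen's inequality, $0\le\log(r_1'/r_1)\le\frac12\sum_j\pi'_{1j}\|u_1-u_j\|^2=O_P(1)$.

**Verification of (H2).** By Lemma 5(c), there is an $\mathcal F$-measurable set $H$ of hubs with
$$|H|=o_P(n),\qquad\frac1n\sum_i\sum_{j\notin H}\pi'_{ij}=o_P(1).$$
If $kr_i'\ge\kappa e^K$ and $\|u_i-u_j\|^2\le K$, then $\pi'_{ij}\le e^{-K/2}kw_{ij}/\kappa$. For $h\in\mathcal H_k$, such pairs contribute at most $2e^{-K/2}$ to
$$\frac1n\sum_{i\notin S_k}\sum_j\pi'_{ij}(h_i-h_j)^2 .$$
The other pairs contribute $o_P(1)$, by (9) and (11). So in (H2) we may replace $h_i$ by $\sum_{j\in H}\pi'_{ij}h_j$, at a cost $o_P(1)$ that is uniform in $h$ and $k$. The resulting expression is at most
$$\frac1n\sum_{j\in H}\sup_k\Big|\sum_{i\in S_1\setminus S_k}\psi_i\pi'_{ij}\Big|.$$
By (8), its expectation given $\mathcal F$ is at most
$$\frac2n\sum_{j\in H}\Big(\sum_i\pi_{ij}'^2\Big)^{1/2}\le2\sqrt{|H|/n}=o_P(1).$$
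This proves (H2), and hence Lemma 2. $\blacksquare$

### A.4 Proof of Theorems 2 and 1

*Proof of Theorem 2.* Lemmas 1 and 2 give (1), and (5) gives the value of $\alpha_1$. Since $\lambda>0$, the risk is a locally Lipschitz function of the empirical second moments of features and labels on the training and test sets. We compute these moments for the two terms of (1). Their supports overlap in $o_P(n)$ nodes by (5), so cross terms vanish.

The ranks of the $r_i'$ form a uniform permutation. Hence $S_k$ occupies a fraction $\alpha_k+o_P(1)$ of both sets. By (8), the slow term contributes $\kappa^{-2k}\alpha_kG_0$ and $\kappa^{-k}\alpha_kv_0$.

For the fast term, (6) reduces the problem to finitely many $k$. For fixed $k$, $\log q(x)$ is within $O_P(1)$ of a variable independent of $(y,T^kz)$. In classification, use $x'$. In regression, replace $x$ by $x-\mathbb E[x\mid y,M^\top B^kx]$. The subtracted vector is independent of the remainder and has bounded second moment.

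By (4), $\chi$ therefore agrees w.h.p. with an indicator independent of $(y,T^kz)$. Fourth moments are bounded, so the law of large numbers gives the contributions $\theta G_k$ and $\theta v_k$. $\blacksquare$

*Proof of Theorem 1.* Suppose $\theta\to0$. Let $g_l>0$ be the eigenvalues of $G_0$, and $v_{0,l}$ the coordinates of $v_0$ in its eigenbasis. Direct computation gives
$$R(a^2\alpha G_0,a\alpha v_0)=\mathbb Ey^2-\alpha\sum_l\frac{v_{0,l}^2}{g_l}\Big[1-\Big(\frac\lambda{\lambda+a^2\alpha g_l}\Big)^2\Big].\tag{12}$$
This is nonincreasing in $a,\alpha\ge0$. Both $a=\kappa^{-k}$ and $\alpha=\alpha_k$ are nonincreasing in $k$, and depth $0$ corresponds to $a=\alpha=1$. Part 1 follows from (2).

If $\theta\to1$, then $\alpha_k\le\alpha_1=o_P(1)$, and part 2 follows from (2).

In regression, substituting $T^kz=M^\top B^kx$ gives the formula of [1]. In classification, App. A.1 shows that the law of $(y,T^kz)$ does not depend on $d$, and that
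$$Tz=\tfrac12\big(z+\nu\tanh(\mu^\top x/2)\big).$$
As $\|\mu\|\to\infty$, the $L^2$ distance from $Tz$ to $(z+y\nu)/2$ tends to zero. Features $y\nu+\mathcal N(0,sI)$ have risk
$$\frac{(s+\lambda)^2+s\|\nu\|^2}{(s+\lambda+\|\nu\|^2)^2},\tag{13}$$
which is strictly increasing in $s\ge0$. Thus $\bar R_1$ tends to the value at $s=1/4$, while $\bar R_0$ is the value at $s=1$. $\blacksquare$

### A.5 Proof of Proposition 1

We apply the notation of the proof of Lemma 5 to the $x_i'$, conditionally on a typical $x_1'$. Let $F$ be the distribution function of $\Delta$ under $Q_0$, and $\omega=\sqrt{d\log n}$. The function $F$ is log-concave by Prékopa's theorem, which says that marginals of log-concave functions are log-concave.

By (16), Chernoff's bound with $b=\omega/d$ gives $F(m(0)-C_1\omega)\le n^{-2}$ for a large constant $C_1$. For $\tau=m(0)-2C_1\omega$, the parameter $b$ in (17) is $O(\omega/d)$, so $F(\tau)\ge n^{-C}$. By log-concavity,
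$$F'/F\le\delta_1:=C\log n/\omega=o(1/\log d)\quad\text{on }[m(0)-C_1\omega,\infty).$$

Let $j(i)$ be the nearest neighbor of $i$ among the $x'$. The smallest squared distance $\Delta_{\min}$ from $x_1'$ lies in this half-line w.h.p., and $nF(\Delta_{\min})=O_P(1)$. Given $\Delta_{\min}$, the excesses $t$ of the other squared distances have intensity at most $O_P(\delta_1)e^{\delta_1t}$. So w.h.p. none is below $4\log d$, and the sum of $e^{-t/2}$ over the rest is $o_P(1/d)$.

Thus $\pi'_{1,j(1)}=1-o_P(1/d)$, and $j(1)=J\in H$ w.h.p. By (11) and $w\le w'$, also $\pi_{1,j(1)}=1-o_P(1/d)$.

The prediction at depth $k\ge1$ is $\hat y_i=\sum_j\pi_{ij}h_j$, with $h=Z^{(k-1)}\hat\beta^{(k)}$. Since $\lambda\|\hat\beta^{(k)}\|^2\le\|Y_{\rm tr}\|^2/n_{\rm tr}$, we have $\|h\|_\infty=O_P(\sqrt{\log n})$ uniformly in $k$. Hence $\hat y_i=h_{j(i)}+o(1)$ for most nodes.

Let $[\cdot]$ denote clipping to $[-\ell,\ell]$, which is $1$-Lipschitz. Expanding $([y_i]-[\hat y_i])^2$,
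$$\inf_{k\ge1}\mathcal R^{(k)}\ge\mathbb E\big([y]^2\big)-\frac{2\ell}{n_{\rm te}}\sum_{j\in H}\Big|\sum_{i\text{ test}:\,j(i)=j}[y_i]\Big|-o_P(1).$$
The $[y_i]$ are centered and independent of $\mathcal F$, so the middle term is $O_P(\ell^2\sqrt{|H|/n})=o_P(1)$. Let $\ell\to\infty$. $\blacksquare$

## B The critical separation

We keep the reference graph of App. A.3. Now $x_i'$ is standard Gaussian, and $u_i=y_i\mu+\xi_i$ with $\xi_i$ standard Gaussian in $U$. The pairs $(y_i,\xi_i)$ are independent of $\mathcal F$. Since $\rho\le n2^{-d/2}\to0$, we have $\chi\equiv0$ for large $d$, and (5) holds.

### B.1 Verification of (H1)

Mark $j\ge2$ if $y_j=y_1$ and $\|\xi_j\|^2\le2(p+1)$. The marks are iid, independent of $\mathcal F$, and have probability at least $1/4$. Sort the $w'_{1j}$ as $w'_{(1)}\ge w'_{(2)}\ge\cdots$.

With probability tending to one as $m\to\infty$, at least $l/8$ of the first $l$ indices are marked, for every $l\ge m$. Integrating over level sets then gives
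$$\sum_{j\text{ marked}}w'_{1j}\ge\frac18\sum_j\min(w'_{1j},w'_{(m)})\ge\frac{r_1'\,w'_{(m)}}{8\,w'_{(1)}}.$$
Moreover, $r_1$ is at least $e^{-O_P(1)}$ times the left side. It remains to show that $\log(w'_{(1)}/w'_{(m)})=o_P(\sqrt d)$ for fixed $m$.

Let $\Psi(t)=\Phi^{-1}\big(\mathbb P(\|x_1'-x_2'\|\le t\mid x_1')\big)$. The Gaussian isoperimetric inequality gives $\Psi(t+a)\ge\Psi(t)+a$ for $a\ge0$. The variables $\Psi(\|x_1'-x_j'\|)$ are iid standard normal, so their smallest and $m$-th smallest values differ by $o_P(1)$. The same then holds for the corresponding distances. These distances are $O_P(\sqrt d)$, which proves the claim.

### B.2 The strongest edges

Put $\omega=\sqrt{d\log n}$, so that $\log n\ll\omega\ll d$. Define
$$\eta_i=\frac{d-\|x_i'\|^2}\omega,\qquad b_{ij}=\frac{2d\cos(x_i',x_j')}\omega,\qquad s_{ij}=\eta_i+\eta_j+b_{ij}.$$
Norms and directions are independent. For fixed $t>0$, the standard moderate deviation estimates for chi-square and spherical variables are
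$$\mathbb P(\pm\eta_1\ge t)=n^{-t^2/4+o(1)},\qquad\mathbb P(\pm b_{12}\ge t)=n^{-t^2/8+o(1)}.\tag{14}$$
Given $x_1',x_2'$ with cosine $o(1)$, we also have $\mathbb P(b_{13}\ge1,b_{23}\ge1)=n^{-1/4+o(1)}$. The angular estimates follow from Gaussian tails, because $\|x_3'\|^2/d$ leaves a fixed neighborhood of $1$ with probability at most $e^{-cd}$.

W.h.p. all $\eta_i$ and $b_{ij}$ are bounded, and $\max_i\|\xi_i\|^2=O(\log n)$. Hence, uniformly over pairs,
$$\log w'_{ij}=-d+\tfrac\omega2(s_{ij}+o(1)),\qquad\log w_{ij}=-d+\tfrac\omega2\big(s_{ij}-4\gamma\mathbf 1_{y_i\ne y_j}+o(1)\big).\tag{15}$$
When $\gamma=\infty$, this means that the scores between classes tend uniformly to $-\infty$. Define the *core* $\mathcal C=\{i:\eta_i\ge1\}$, and let $\mathcal C_\pm$ be its two classes.

**Lemma 4.** *Fix a small $\delta>0$. The following hold w.h.p.*

*(a) All $s_{ij}$ are at most $\sqrt{32}+\delta$. Some pair in $\mathcal C_+\times\mathcal C_-$ has $s_{ij}\ge\sqrt{32}-\delta$.*

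*(b) Most nodes $i$ satisfy*
$$\max_js_{ij}\le\sqrt{12}+\delta,\qquad\max_{j\in\mathcal C_{y_i}}s_{ij}\ge\sqrt{12}-\delta,\qquad\max_{j\notin\mathcal C}s_{ij}\le1+\sqrt6+\delta .$$

*(c) Any two core nodes $i,j$ of the same class have a node $l$ of that class with $s_{il},s_{jl}\ge7/2$.*

*Proof.* (a) By (14) and independence, $\mathbb P(s_{12}\ge t)\le n^{-t^2/16+o(1)}$. A union bound gives the first claim.

Each class contains $n^{1/2+o(1)}$ nodes with $\eta_i\ge\sqrt2$. Given the norms and labels, the $b_{ij}$ are pairwise independent, and each exceeds $\sqrt8-\delta$ with probability at least $n^{-1+c}$. Chebyshev's inequality provides the required pair.

(b) By exchangeability it suffices to treat $i=1$, for which $\eta_1=o_P(1)$. The pairs $(\eta_j,b_{1j})$, $j\ge2$, are iid. On the ellipse $\eta^2/4+b^2/8\le1$, the maximum of $\eta+b$ is $\sqrt{12}$. Under the further constraint $\eta\le1$, it is $1+\sqrt6$. A union bound over $j$ and a finite grid gives both upper bounds.

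A node $j$ has $y_j=y_1$, $\eta_j\ge2/\sqrt3$ and $b_{1j}\ge4/\sqrt3-\delta/2$ with probability at least $n^{-1+c}$. This gives the lower bound.

(c) All cosines are $o(1)$ w.h.p. Condition on two nodes $i,j$ with such a cosine. Each other node $l$ independently satisfies $y_l=y_i$, $\eta_l\ge3/2$ and $b_{il},b_{jl}\ge1$ with probability $n^{-9/16-1/4+o(1)}$. No such node exists with probability at most $\exp(-n^{3/16-o(1)})$. A union bound over pairs concludes. $\blacksquare$

We will use that $1+\sqrt6<\sqrt{12}<7/2$. By (b) and (15), the first inequality gives $\frac1n\sum_i\sum_{j\notin\mathcal C}\pi_{ij}=o_P(1)$.

### B.3 Proof of Theorem 3

Define $t_k$ by $\kappa/k=\exp(-d+\omega t_k/2)$. For $h\in\mathcal H_k$ we have $(h_i-h_j)^2\le n\kappa/(kw_{ij})$. Therefore $h$ varies by $o(1)$ along every edge whose score exceeds $t_k$ by a fixed amount.

**Parts 1 and 3.** It suffices to prove (H2) on the relevant depths. Indeed, Lemma 3 and the computation of App. A.4 then give (2) with $\theta=0$, and (12) concludes.

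Fix a small $\delta'>0$. If $t_k>\sqrt{12}+\delta'$, Lemma 4(b) shows that most nodes lie in $S_k$, so (H2) is immediate. This covers part 3, where $t_k\to\infty$ uniformly.

Now let $\gamma<\gamma_\star$, and choose $\delta'$ with $\sqrt{12}+3\delta'<\min(7/2,\sqrt{32}-4\gamma)$. Let $t_k\le\sqrt{12}+\delta'$ and $h\in\mathcal H_k$. By Lemma 4(a) and (c), any two core nodes are joined by at most five edges of score at least $t_k+\delta'$. So $h$ is within $o(1)$ of a constant $c_h\in[-1,1]$ on the core.

If $kr_i\ge\kappa e^K$, then $\pi_{ij}\le e^{-K}kw_{ij}/\kappa$. By (9),
$$\frac1n\sum_{i\notin S_k}\sum_j\pi_{ij}(h_i-h_j)^2\le2e^{-K}+o_P(1).$$
As the $\pi_{ij}$ concentrate on the core, $\frac1n\sum_{i\notin S_k}|h_i-c_h|=o_P(1)$, uniformly in $h$. Now (H2) follows from (8).

**Part 2.** Choose $t$ with $\sqrt{32}-4\gamma<t<\sqrt{12}$, and set $k=k^\star=\lceil e^{d-\omega t/2}\rceil$. Then $\kappa\to1$, $t_k\to t$, and $\frac1n\sum_i|D_i-1|=o_P(1)$.

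Let $\psi$ be a function of $z$ with $|\psi|\le1$, and let $h=L^k\psi$. As in Lemma 3, $h\in\mathcal H_k$ w.h.p. By Lemma 4(b) and (c), there are numbers $c_\pm$ such that $h_i=c_{y_i}+o(1)$ for most nodes.

Let $I_\pm$ be the two classes. By the symmetry of $A$, every vector $f$ satisfies
$$\sum_{i\in I_+}D_i(Lf-f)_i=\sum_{i\in I_+,\,j\in I_-}a_{ij}(f_j-f_i).$$
Summing over the $k$ steps,
$$\frac1n\Big|\sum_{i\in I_+}D_i(h_i-\psi_i)\Big|\le2kn\Big(\epsilon+\max_{y_i\ne y_j}w_{ij}\Big)=o_P(1),$$
by Lemma 4(a), (15) and $\epsilon\le e^{-2d}$. The same holds for $I_-$. Hence $c_\pm=\mathbb E[\psi\mid y=\pm1]+o_P(1)$.

Clipping as in Lemma 3 extends this to the coordinates of $z$, whose conditional mean is $y\nu$. The limiting risk is (13) at $s=0$. $\blacksquare$

## C Technical Lemmas

In this section the $x_i$ are iid $\mathcal N(0,\Sigma)$, with spectrum in $[\sigma_-,\sigma_+]$, and $J$ is drawn with probabilities $\pi_{1j}$. The lemmas are applied above to the $x_i'$. They require no relation between the rates at which $n$ and $d$ diverge.

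### C.1 Hubs

**Lemma 5.**

*(a) $\mathbb E\,x_Jx_J^\top\preceq CI$.*

*(b) W.h.p. $\|x_1-x_J\|^2\ge cd$. Moreover, $(\operatorname{tr}\Sigma-\|x_J\|^2)/\sqrt d\to\infty$ in probability.*

*(c) There is a set $H$, determined by the norms $\|x_j\|$, with $\mathbb E|H|=o(n)$ and $\mathbb E\frac1n\sum_i\sum_{j\notin H}\pi_{ij}\to0$.*

*Proof.* Condition on $x_1=x$. Write $Q_0=\mathcal N(0,\Sigma)$ and $\Delta(\tilde x)=\|x-\tilde x\|^2$. The density of $x_J$ with respect to $Q_0$ is $\varphi(\Delta)$, where
$$\varphi(t)=(n-1)\,\mathbb E\,\frac{e^{-t/2}}{e^{-t/2}+\sum_{j\ge3}W(x,x_j)}.$$
The function $\varphi$ decreases to zero, so it is a mixture of indicators $\mathbf 1\{t\le\tau\}$. We can therefore introduce a random $\tau$ such that, given $(x,\tau)$, the law of $x_J$ is $Q_0(\cdot\mid\Delta\le\tau)$.

(a) Work in an eigenbasis of $\Sigma$. Off-diagonal moments vanish by sign symmetry. Given $x$, $\tau$ and its other coordinates, the $l$-th coordinate of $x_J$ is a centered Gaussian conditioned to an interval centered at $x(l)$. This interval either contains $[-1,1]$ or lies within distance $2|x(l)|+1$ of zero. In both cases the second moment is at most $C(1+x(l)^2)$.

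(b) *Step 1: tilted laws.* For $b\in[0,2]$, let $Q_b\propto e^{-b\Delta/2}Q_0$. Then
$$Q_b=\mathcal N\big(B_bx,\ \Sigma(I-B_b)\big),\qquad B_b=b\Sigma(I+b\Sigma)^{-1}.$$
We may assume that $x$ is *typical*, meaning that $\|x\|^2\le2\sigma_+d$ and
$$\|B_bx\|^2=\operatorname{tr}(B_b^2\Sigma)+o(b^2d)\quad\text{uniformly in }b\in(0,2].$$
Indeed, the law of large numbers applies at each $b$. On the event $\|x\|^2\le2\sigma_+d$, the map $b\mapsto\|B_bx\|^2/(b^2d)$ has a bounded Lipschitz constant, as does its mean.

Let $m(b)=\mathbb E_{Q_b}\Delta\ge cd$. The variance formula for Gaussian quadratic forms gives
$$cd\le-2m'(b)=\operatorname{Var}_{Q_b}\Delta\le C_0^2d/2\tag{16}$$
for a constant $C_0$.

Suppose that $m(b)=\tau-C_0\sqrt d$. By Chebyshev's inequality, $Q_b(\tau-2C_0\sqrt d\le\Delta\le\tau)\ge1/2$. By Jensen's inequality, $\mathbb E_{Q_0}e^{-b\Delta/2}\ge e^{-bm(0)/2}$. Changing measure, we obtain for every event $E$
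$$Q_0(E\mid\Delta\le\tau)\le2e^{C_0b\sqrt d}Q_b(E),\qquad Q_0(\Delta\le\tau)\ge\tfrac12e^{-b(m(0)-\tau)/2-C_0b\sqrt d}.\tag{17}$$

*Step 2: the range of $\tau$.* The function $e^{t/2}\varphi(t)$ is increasing. Hence $\Delta(x_J)$ stochastically dominates the law of $\Delta$ under $Q_1$. By (16) and Chebyshev's inequality, w.h.p.
$$\tau\ge\Delta(x_J)\ge m(3/2)\ge m(2)+cd.$$
This proves the first claim.

Under $Q_0$, the variable $\Delta$ is asymptotically normal, since its variance has order $d$ and each higher cumulant is $O(d)$. Fix $a>0$. W.h.p. a fraction at least $c_a>0$ of the points have $\Delta\le m(0)-(a+2)\sqrt d$. Comparing weights,
$$\mathbb P\big(\Delta(x_J)\ge m(0)-(a+1)\sqrt d\big)\le e^{-\sqrt d/2}/c_a+o(1)\to0.$$
The left side is at least
$$\mathbb P\big(\tau\ge m(0)-a\sqrt d\big)\;Q_0\big(a\le(m(0)-\Delta)/\sqrt d\le a+1\big),$$
and the last factor is bounded away from zero. Thus $(m(0)-\tau)/\sqrt d\to\infty$ in probability.

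It follows that w.h.p. the equation $m(b)=\tau-C_0\sqrt d$ has a solution $b\in(0,2]$. By (16), $b\sqrt d\to\infty$ in probability.

*Step 3: the norm.* For typical $x$,
$$\mathbb E_{Q_b}\|\tilde x\|^2=\operatorname{tr}\Sigma-\operatorname{tr}\big(\Sigma B_b(I-B_b)\big)+o(b^2d)\le\operatorname{tr}\Sigma-2c_1bd .$$
Let $E=\{\|\tilde x\|^2>\operatorname{tr}\Sigma-c_1bd\}$. Gaussian concentration of the norm gives $Q_b(E)\le e^{-cb^2d}$. By (17),
$$\mathbb P(x_J\in E\mid x,\tau)\le2\exp\big(C_0b\sqrt d-cb^2d\big)\to0\quad\text{in probability}.$$
Since $bd\gg\sqrt d$, the second claim follows.

(c) Take $H=\{j:\|x_j\|^2\le\operatorname{tr}\Sigma-a_d\sqrt d\}$, with $a_d\to\infty$ slowly enough that $J\in H$ w.h.p. Chebyshev's inequality bounds $\mathbb E|H|$, and exchangeability gives the rest. $\blacksquare$

### C.2 Anti-concentration of the degrees

**Lemma 6.** *If $1\le K=o(\sqrt d)$, then $\sup_{t\in\mathbb R}\frac1n\#\{i:|\log r_i-t|\le K\}\to0$ in probability.*

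*Proof.* The square of the supremum is at most the fraction of pairs with $|\log r_i-\log r_j|\le2K$. So it suffices to show that this event has vanishing probability for the pair $(1,2)$.

Since $\mathbb E\pi_{21}=1/(n-1)$, w.h.p. $t:=\log(r_2-w_{12})$ is within $1$ of $\log r_2$. Condition on $x_2,\dots,x_n$, which determine $t$, and put $\Lambda(x)=\log\sum_{j\ge2}W(x,x_j)$. We must bound the probability that $|\Lambda(x_1)-t|\le3K$.

Call $x$ *good* if both of the following hold:

- $\big|\|x\|^2-\operatorname{tr}\Sigma\big|\le d^{2/3}$;
- at least half of $\sum_{j\ge2}W(x,x_j)$ comes from indices with $\|x-x_j\|^2\ge cd$ and $\|x_j\|^2\le\operatorname{tr}\Sigma$.

By Lemma 5(b), $x_1$ is good w.h.p.

Suppose that $x$ and $(1-a)x$ are both good, with $0<a<1$. Then $a=O(d^{-1/3})$. For the indices in the second condition at $x$,
$$\|(1-a)x-x_j\|^2=(1-a)\|x-x_j\|^2+a\|x_j\|^2-a(1-a)\|x\|^2\le\|x-x_j\|^2-cad/2 .$$
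Hence $\Lambda((1-a)x)\ge\Lambda(x)-\log2+cad/4$. If both values are within $3K$ of $t$, this forces $a=O(K/d)$.

On each ray from the origin, the good points with $|\Lambda-t|\le3K$ therefore have their log-radii in an interval of length $O(K/d)$. The variable $\log\|\Sigma^{-1/2}x_1\|$ is independent of the ray. It is the logarithm of a chi variable with $d$ degrees of freedom, so its density is $O(\sqrt d)$. The probability that $x_1$ is good and $|\Lambda(x_1)-t|\le3K$ is thus $O(K/\sqrt d)\to0$. $\blacksquare$
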